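# Taming Deep Trees: Quasi-Polynomial Spectral Density Estimation on Graphs with Few Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral density of a graph, and its local version at a vertex, are standard features in network analysis. Random walks estimate them to Wasserstein error $\varepsilon$ at a cost independent of the size of the graph. However, the known cost is $2^{O(1/\varepsilon)}$, even for graphs of large girth. We show that adaptive walks are much faster when short cycles are scarce. Firstly, we give a Newton iteration for the cavity equations whose region of convergence does not shrink with the depth of the tree. Secondly, we use it to estimate the spectral density with $2^{O(\log^2(1/\varepsilon))}$ random-walk steps, for arbitrary degrees and weights, whenever $O(\varepsilon n)$ of the $n$ vertices meet all cycles of length $O(1/\varepsilon)$. The same bound holds for the local density at any vertex with a tree-like neighbourhood. Thirdly, we prove a matching lower bound for the local density, whose query complexity is therefore $2^{\Theta(\log^2(1/\varepsilon))}$. We also obtain matching bounds for local inference in the monomer–dimer model on bounded-degree graphs, with no assumption on cycles.

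## 1 Introduction

Graphs that arise in applications are often too large to read in full, and their eigenvalue distribution is a common summary of them [1]. Its local version, the spectral measure at one vertex, describes the structural role of that vertex [2].

Two families of sublinear algorithms estimate the eigenvalue distribution. The first has cost polynomial in $1/\varepsilon$ but linear in the number of vertices $n$ [3], [4]. The second counts the returns of short random walks and has cost $2^{O(1/\varepsilon)}$, independent of $n$ [1]. Jin et al. [5] proved that the exponential cost is necessary for walks started at random vertices. They asked whether an algorithm that chooses its starting vertices adaptively can be faster.

We study this question for graphs with few short cycles. They include expanders of large girth and sparse stochastic block models, and they are the usual setting for message passing. Their spectra are governed by a recursion on a tree, the cavity equations. The difficulty is that the relevant part of this tree has exponentially many vertices.

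**Contributions.** We show that adaptive walks solve this recursion in quasi-polynomial time, and that this is optimal.

- We describe an algorithm for the cavity equations (Section 3) and analyse it (Section 4).
  - We prove that its basic step converges quadratically, with constants independent of the tree (Theorem 2), and we bound its total cost (Theorem 5).
  - We deduce that $2^{O(\log^2(1/\varepsilon))}$ queries suffice for global and local spectral densities when short cycles are scarce (Theorem 7).
  - We deduce a corresponding bound for monomer–dimer marginals on all graphs (Corollary 8).
- We prove matching lower bounds for the local density and for the marginals, already on unweighted trees of maximum degree three (Theorem 10).

The lower bound does not extend to the global density. We do not determine whether polynomially many queries suffice for that problem.

## 2 Related Work

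**Spectral Density Estimation.** The $2^{O(1/\varepsilon)}$ bound is due to Cohen-Steiner et al. [1], who also apply it to property testing on graphs of large girth. For minor-free graphs of degree at most $d$ they obtain $(d/\varepsilon)^{O(\log(1/\varepsilon))}$ queries by cutting the graph into small pieces, and the partition oracle of [8] makes this polynomial. Cutting does not apply to expanders or to the density at a prescribed vertex. For general graphs, $O(n/\varepsilon^2)$ queries suffice [4]. Peng et al. [6] extend the lower bound of [5] to unweighted graphs, and Li et al. [7] study classical and quantum estimation under local access.

**Recursions on Trees & Comparison to Our Work.** The cavity equations describe the spectra of sparse random graphs [9], [10]. Evaluating them by truncation gives the correlation-decay algorithms for the monomer–dimer model [11], [12]. At activity $\lambda$ and maximum degree $\Delta$, these have cost exponential in $\sqrt{\lambda\Delta}$. Our cost is quasi-polynomial in $\lambda\Delta$. To our knowledge, no size-independent bound of the form $2^{o(1/\varepsilon)}$ was known for either density on graphs of large girth.

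The closest lower bound is that of Zhan et al. [13]. They prove that NAND trees of depth $k$, under a promise that makes them easy for quantum walks, need $k^{\Omega(\log\log k)}$ classical queries. We use the same link between formula values and zero eigenvalues, due to Farhi et al. [14], with a different promise that gives the optimal exponent.

Several tools in the upper bound have precedents. Hyperbolic geometry was applied to the recursion in [15], and Markov chains built from imaginary parts of Green functions appear in [16]. Our use of squared potentials resembles the small-data theory of quadratic backward stochastic equations [17]. Following a path with one Newton step per stage is standard in interior-point methods [18], and the degree reduction is sparse sampling [19]. We solve linear equations by random walks [20]. We split the resulting error into a Hoeffding term in the number of walks and a bias term in their length, as [21] does for co-occurrence counts.

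## 3 Formal Description of the Estimation Algorithm

Let $G$ be a simple undirected graph on $n$ vertices with positive edge weights. Let $p(u,v)$ be the transition probabilities of its random walk. The normalised adjacency matrix is $A_{uv}=\sqrt{p(u,v)p(v,u)}$, with zero rows at isolated vertices.

The *local density* $\mu_v$ is the probability measure on $[-1,1]$ with moments $(A^j)_{vv}$. The *spectral density* $\mu_G=\frac1n\sum_v\mu_v$ is the eigenvalue distribution of $A$. Errors are measured in the Wasserstein distance $W_1$.

As in [1], a query returns either a uniformly random vertex or one random-walk step from a specified vertex. Degrees and weights are not revealed. Arithmetic on real numbers has unit cost.

The algorithm has two phases. It first replaces the graph by a sampled tree and then computes messages on that tree.

### 3.1 Generation of the Tree

A *weighted tree* has a root $o$ and a weight $b_c>0$ at each other vertex. Every vertex has finitely many children, whose weights sum to at most one. Throughout, $\sum_c$ runs over the children of the vertex $v$ under discussion. A *tree query* at $v$ returns child $c$ with probability $b_c$, and otherwise returns nothing.

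Let $H$ be the symmetric operator with entry $\sqrt{b_c}$ between $c$ and its parent. It is the sum of a contraction and its adjoint, so $\|H\|\le2$. Let $\nu$ be its spectral measure at $o$. For $z$ in the upper half-plane $\mathbb H$, put
$$m(z)=\langle e_o,(H-z)^{-1}e_o\rangle=\int\frac{d\nu(t)}{t-z}.$$
Write $m_v$ for the same quantity in the subtree rooted at $v$. Then $m_v\in\mathbb H$ and $|m_v|\le1/\operatorname{Im}z$. Schur complementation gives the *cavity equations*
$$m_v=-\frac1{z+\sum_c b_cm_c}.\tag{1}$$

The *cover* of $G$ at $v$ is the tree of non-backtracking paths from $v$. A path whose last edge is $(u,u')$ has weight $A_{uu'}^2$. We write $\nu_v$ for the root measure of this tree and set $\nu_G=\frac1n\sum_v\nu_v$.

Two walk steps $u\to u'\to u''$ simulate a tree query at a path ending in $u$. We return its extension by $u'$ if $u''=u$ and the extension is non-backtracking.

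Given any weighted tree and integers $D,K\ge2$, we form a *sampled tree* $\mathcal S$. Its root is a copy of $o$. At each copy of a vertex $v$ at depth less than $D$, we make $K$ independent tree queries at $v$. Each non-empty answer $c$ creates a new child, which is a copy of $c$ and has weight $1/K$.

### 3.2 Generation of the Messages

On a finite weighted tree with vertex set $V$, a *state* is a pair $(z,x)\in\mathbb H\times\mathbb H^V$. Define
$$y_v=-\frac1{x_v},\qquad s_v=z+\sum_cb_cx_c,\qquad r_v=\frac{s_v-y_v}{2i\operatorname{Im}y_v},\qquad \theta_v=\frac{\bar x_v}{x_v}.$$
The residual $r$ vanishes exactly when $x$ solves (1). Also,
$$\operatorname{Im}s_v=(1+2\operatorname{Re}r_v)\operatorname{Im}y_v.\tag{2}$$

A state defines a Markov chain that moves down the tree until it is absorbed at an extra point $\partial$:
$$P(v,c)=\frac{b_c\operatorname{Im}x_c}{\operatorname{Im}s_v},\qquad P(v,\partial)=\kappa_v=\frac{\operatorname{Im}z}{\operatorname{Im}s_v}.$$
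Let $\Phi_v$ be the expected sum of $|r|$ along this chain started at $v$. Thus $\Phi_\partial=0$ and $\Phi_v=|r_v|+(P\Phi)_v$. The *defect* of the state is $R=\max_v\Phi_v$.

Put $\psi(t)=t/(1-t)$. Given $w:V\cup\{\partial\}\to\mathbb C$ with $|w|<1$, we update the state by
$$x'_v=x_v+2i\,\psi(w_v)\operatorname{Im}x_v,\qquad z'=z+2i\,\psi(w_\partial)\operatorname{Im}z.\tag{3}$$
This is again a state, because $1+2\operatorname{Re}\psi(t)=(1-|t|^2)/|1-t|^2>0$.

For a prescribed boundary value $w^*_\partial=w_\partial$, the *Newton direction* $w^*$ is defined from the leaves upwards by
$$\theta_vw_v^*=r_v+(Pw^*)_v.\tag{4}$$
To estimate it, we run the chain $v=v_0,v_1,\dots$ for at most $L$ steps. With $T$ the absorption time and $\Theta_t=\prod_{j\le t}\bar\theta_{v_j}$, one walk yields
$$X_v=\sum_{t<\min(T,L)}\Theta_tr_{v_t}+\mathbf 1_{\{T\le L\}}\Theta_{T-1}w_\partial.\tag{5}$$

**Algorithm 1: Estimating $m(E+i\eta)$ to accuracy $\alpha$**

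1. On the sampled tree $\mathcal S$, set $z=E+16i$ and $x_v=-1/z$ for all $v$.
2. Set $\rho=1/120$ and $\rho_{\min}=\alpha\eta^3/120$.
3. While $\operatorname{Im}z>\eta$ or $\rho>\rho_{\min}$, perform one round:
   - Set $w_\partial=-\min\{\rho/2,\ (\operatorname{Im}z-\eta)/(\operatorname{Im}z+\eta)\}$.
   - For each $v$, let $w_v$ be the mean of $N$ independent copies of $X_v$, projected onto the disc of radius $\rho$ about zero.
   - Update $(z,x)$ by (3). If $w_\partial=0$, replace $\rho$ by $60\rho^2$.
4. Return $x_o$.

The algorithm is evaluated lazily, starting from the requested output. A list of children, or the value of $x_v$ in a given round, is generated when first needed and then stored. The output has the same law as if the whole tree had been processed.

## 4 Theoretical Analysis

We first analyse a single round, then bound the cost of Algorithm 1, and finally pass from messages to densities.

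### 4.1 Convergence of the Messages

**Lemma 1 (Stability).** *Let $\eta=\operatorname{Im}z$. If $|s_v-y_v|\le\gamma\le\eta/2$ for all $v$, then $|x_o-m(z)|\le2\gamma/\eta^2$.*

*Proof.* Let $U$ be diagonal with entries $s_v-y_v$, so that $x_v=-1/(z-U_{vv}+\sum_cb_cx_c)$. The restriction of $H+U-z$ to any subtree has an inverse of norm at most $1/(\eta-\gamma)$. Schur complementation therefore gives $x_o=\langle e_o,(H+U-z)^{-1}e_o\rangle$. The resolvent identity bounds the error by $\gamma/(\eta(\eta-\gamma))$. ∎

The next theorem is the main step. The residual left by an update is controlled by the one-step variances of $w$ along the chain, and these variances telescope however long the walk is.

**Theorem 2 (Quadratic Convergence).** *Let $\rho\le1/100$. Suppose that $R\le\rho$, that $|w|\le\rho$ on $V\cup\{\partial\}$, and that*
$$|\theta_vw_v-r_v-(Pw)_v|\le\rho^2\kappa_v\qquad\text{for all }v\in V.$$
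*Then the updated state (3) has defect $R'\le30\rho^2$.*

*Proof.* Put $\chi=1+2\operatorname{Re}\psi$. On the disc of radius $\rho$,
$$|\psi|\le1.1\rho,\qquad|\psi'-1|\le2.1\rho,\qquad|\psi''|\le2.2,\qquad0.97\le\chi\le1.03,$$
and $\chi$ is $2.1$-Lipschitz.

Fix $v$ and suppress it in the notation. We write $P$ for expectation under $P(v,\cdot)$, including the outcome $\partial$, and $\operatorname{sd}$ for the corresponding standard deviation. Set
$$a=Pw,\quad t=\theta_vw_v,\quad e=t-r-a,\quad\sigma^2=P|w-a|^2,\quad\tau=\operatorname{sd}(\Phi).$$
Thus $|a|,|t|\le\rho$ and $|e|\le\rho^2\kappa$.

*The new residual.* The update can be written $x'=(x-\bar xw_v)/(1-w_v)$. Since $\bar y\theta=y$, this gives $y'=(y-\bar yt)/(1-t)$. Hence
$$y'=y+2i\,\psi(t)\operatorname{Im}y,\qquad s'=s+2i\,P\psi(w)\operatorname{Im}s.$$
In particular $\operatorname{Im}y'=\chi(t)\operatorname{Im}y$. Using (2) and $r=t-a-e$,
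$$\begin{aligned}\chi(t)\,r'&=r+(1+2\operatorname{Re}r)P\psi(w)-\psi(t)\\&=\big[P\psi(w)-\psi(a)\big]-\big[\psi(t)-\psi(a)-(t-a)\big]-e+2(\operatorname{Re}r)P\psi(w).\end{aligned}$$
By Taylor's theorem at $a$, the first bracket has modulus at most $1.1\sigma^2$. The second has modulus at most $2.1\rho(|r|+|e|)$. Therefore
$$|r'|\le2\sigma^2+5\rho|r|+2\rho^2\kappa.\tag{6}$$

*The new chain.* For every outcome $c$, including $\partial$, we have $P'(v,c)=P(v,c)\chi(w_c)/P\chi(w)$. It follows that $\kappa'\ge0.9\kappa$. For any real function $f$, the Cauchy–Schwarz inequality gives
$$|P'f-Pf|=\frac{|\operatorname{Cov}(\chi(w),f)|}{P\chi(w)}\le3\sigma\operatorname{sd}(f).\tag{7}$$

*A potential.* Define $\Psi=8\rho\Phi-\Phi^2-|w|^2$ on $V\cup\{\partial\}$. We have $\Phi_v-P\Phi=|r|$, and
$$P\Phi^2-\Phi_v^2=\tau^2+(P\Phi)^2-\Phi_v^2\ge\tau^2-2\rho|r|,$$
$$P|w|^2-|w_v|^2=\sigma^2+|a|^2-|t|^2\ge\sigma^2-2\rho(|r|+|e|).$$
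Together these give
$$\Psi_v-P\Psi\ge4\rho|r|+\sigma^2+\tau^2-2\rho|e|.$$

Since $0\le\Phi\le\rho$ and $|w|\le\rho$, we have $\operatorname{sd}(\Psi)\le8\rho\tau+2\rho\sigma$. By (7), replacing $P$ with $P'$ costs at most
$$24\rho\sigma\tau+6\rho\sigma^2\le0.18\sigma^2+0.12\tau^2.$$
Consequently $\Psi_v-P'\Psi\ge4\rho|r|+0.8\sigma^2-0.02\rho^2\kappa$. Comparison with (6) yields
$$|r'_v|\le3\big(\Psi_v-(P'\Psi)_v\big)+3\rho^2\kappa'_v.$$

Sum this inequality along the $P'$-chain started at $v$ and take expectations. The first term telescopes. The expected sum of $\kappa'$ is one, because the chain is absorbed exactly once. Hence
$$\Phi'_v\le3(\Psi_v-\Psi_\partial)+3\rho^2\le3(8\rho^2+\rho^2)+3\rho^2=30\rho^2.\qquad∎$$

### 4.2 Query Complexity

Fix $|E|\le3$, $0<\eta\le1$ and $0<\alpha\le1/2$. In this subsection, "polynomial" means bounded by a fixed power of $2/(\alpha\eta)$. We need one lemma for each phase.

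**Lemma 3 (Error of the Sampled Tree).** *For suitable polynomial $D$ and $K$, with probability at least $9/10$ the values of $m(E+i\eta)$ on the original tree and on $\mathcal S$ differ by at most $\alpha/2$.*

*Proof.* Let $z=E+i\eta$. For real $t\in[-2,2]$ we have $\eta^2\le|t-z|^2\le26$. Hence
$$\frac{t-\bar z}{26}\sum_{j<D}\Big(1-\frac{|t-z|^2}{26}\Big)^j$$
is a polynomial in $t$ of degree less than $2D$ that approximates $1/(t-z)$ within $\eta^{-1}(1-\eta^2/26)^D$. Truncating the tree at depth $D$ preserves the first $2D$ moments of $\nu$. For a suitable polynomial $D$, it therefore changes $m(z)$ by at most $\alpha/4$.

Give each copy of $v$ in $\mathcal S$ the exact message $m_v$ of the truncated tree. At depth $D$ the residual is zero. At any other copy, $s-y$ is the deviation from its mean of an average of $K$ independent variables bounded by $1/\eta$.

Put $\gamma=\alpha\eta^2/8$. By Fact A and a union bound over the at most $K^D$ possible positions, some deviation exceeds $\gamma$ with probability at most $4K^D\exp(-K\gamma^2\eta^2/4)$. A polynomial $K$ makes this at most $1/10$. Lemma 1 then bounds the remaining error by $\alpha/4$. ∎

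**Lemma 4 (Error of the Walks).** *Suppose that $\operatorname{Im}z\ge\eta$, $\rho\le1/120$ and $R,|w_\partial|\le\rho/2$. Then $|x_v|\le2/\operatorname{Im}z$ and $\kappa_v\ge\eta^2/3$ for all $v$. If $(1-\eta^2/3)^L\le\xi/2$, then each estimate in Algorithm 1 satisfies*
$$\mathbb P\big(|w_v-w_v^*|>\xi\big)\le4\exp\big(-N\xi^2/(16L^2)\big).$$

*Proof.* Since $|r_v|\le R$, (2) gives $\operatorname{Im}y_v\ge\frac12\operatorname{Im}s_v\ge\frac12\operatorname{Im}z$. This bounds $|x_v|$. It follows that $\operatorname{Im}s_v\le\operatorname{Im}z+2/\operatorname{Im}z$, which bounds $\kappa_v$.

Induction in (4) gives $|w_v^*|\le\Phi_v+|w_\partial|\le\rho$, so the projection cannot increase the error. Iterating (4) gives
$$|w_v^*-\mathbb EX_v|=\big|\mathbb E[\mathbf 1_{\{T>L\}}\Theta_{L-1}w^*_{v_L}]\big|\le(1-\eta^2/3)^L\le\xi/2.$$
Finally $|X_v|\le L$, and Fact A bounds the probability of a sampling error above $\xi/2$. ∎

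**Theorem 5 (Cost of One Message).** *On every weighted tree, $m(E+i\eta)$ can be estimated within $\alpha$, with probability at least $1-\delta$, using*
$$\Big(\frac2{\alpha\eta}\Big)^{O(\log(2/\eta)+\log\log(4/\alpha))}\log\frac2\delta$$
*tree queries and arithmetic operations.*

*Proof.* A round multiplies $\operatorname{Im}z$ by $(1+w_\partial)/(1-w_\partial)$ and preserves $\operatorname{Re}z$. Thus $z$ reaches $E+i\eta$ after $O(\log(2/\eta))$ rounds. After that, $60\rho$ starts at $1/2$ and is squared in each round. The total number of rounds is
$$J=O(\log(2/\eta)+\log\log(4/\alpha)),$$
and every round uses $\rho\ge\rho_{\min}$.

Take $D,K$ from Lemma 3 and put $\xi=\rho_{\min}^2\eta^2/6$. Choose $L$ as in Lemma 4. Choose $N$ so that the probability in that lemma is at most $1/(10JK^{D+1})$. Both $L$ and $N$ are polynomial.

We claim that, with probability at least $9/10$, the inequality $R\le\rho/2$ holds before and after every round. Initially $|r_v|\le1/512$ and $\kappa_v\ge1/2$, so $R\le1/256\le\rho/2$.

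Suppose that the inequality holds before a round and that all estimates in that round are within $\xi$. Then
$$|\theta_vw_v-r_v-(Pw)_v|\le2\xi\le\rho^2\kappa_v.$$
Theorem 2 gives $R'\le30\rho^2$, which is at most half of the next value of $\rho$. Since $\mathcal S$ has at most $K^{D+1}$ vertices, a union bound over vertices and rounds proves the claim.

At termination $R\le\rho_{\min}/2$ and $\operatorname{Im}y_v\le2\operatorname{Im}s_v\le6/\eta$. Hence $|s_v-y_v|\le\alpha\eta^2/20$. By Lemmas 1 and 3, the total error is at most $0.6\alpha$ with probability at least $4/5$. Taking medians of the real and imaginary parts over $O(\log(2/\delta))$ runs gives the stated guarantee.

Let $\Gamma=NL(K+1)$. Computing one value of $x$ requires at most $\Gamma$ values from the preceding round and at most $\Gamma$ further tree queries. Lazy evaluation of one run therefore costs $\Gamma^{O(J)}$. ∎

### 4.3 Convergence of the Spectral Densities

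**Lemma 6 (Effect of Short Cycles).** *There is an absolute constant $C_0$ such that the following hold for every integer $g\ge1$.*

1. *If the ball of radius $g$ about $v$ contains no cycle, then $W_1(\mu_v,\nu_v)\le C_0/g$.*
2. *If a vertex set $S$ meets every cycle of length at most $g$, then $W_1(\mu_G,\nu_G)\le C_0/g+8|S|/n$.*

*Proof.* Every closed walk in the cover projects to a closed walk of the same weight in $G$. Conversely, a closed walk in $G$ whose edges contain no cycle lifts to a closed walk in the cover. Under the first hypothesis the first $g$ moments therefore agree, and Fact C applies.

For the second statement, obtain $A'$ from $A$ by setting the rows and columns in $S$ to zero. Define $\mu'$ and $\nu'$ from $A'$ in the same way as $\mu_G$ and $\nu_G$ are defined from $A$. The preceding argument gives $W_1(\mu',\nu')\le C_0/g$. Since $A-A'$ has rank at most $2|S|$, Fact B gives $W_1(\mu_G,\mu')\le4|S|/n$.

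To compare $\nu_G$ with $\nu'$, take a random lift of $G$. That is, replace each vertex by $j$ copies and each edge by an independent uniform perfect matching of the same weight. The lifts of $A$ and $A'$ have norm at most one and differ by rank at most $2j|S|$. Their expected eigenvalue distributions are therefore within $4|S|/n$ in $W_1$.

As $j\to\infty$, a ball of fixed radius about a given copy of a vertex agrees with the corresponding ball of the cover with probability tending to one. The two expected distributions thus converge in moments, and hence in $W_1$, to $\nu_G$ and $\nu'$. So $W_1(\nu_G,\nu')\le4|S|/n$, and the triangle inequality finishes the proof. ∎

**Theorem 7 (Spectral Density Estimation).** *There is an absolute constant $C$ with the following property. For $0<\varepsilon<1/2$, each measure below can be estimated within $\varepsilon$ in $W_1$, with probability at least $2/3$, using $2^{O(\log^2(1/\varepsilon))}$ queries and operations:*

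1. *$\mu_v$, for a given vertex $v$ whose ball of radius $C/\varepsilon$ contains no cycle;*
2. *$\mu_G$, if some set of at most $\varepsilon n/C$ vertices meets every cycle of length at most $C/\varepsilon$.*

*The set in the second statement need not be known.*

*Proof.* By Lemma 6 it suffices to estimate $\nu_v$ and $\nu_G$ within $\varepsilon/2$.

Let $\gamma$ be small with $1/\gamma$ an integer, and put $\eta=\gamma^2$. On the cover at $v$, the function $f(E)=\pi^{-1}\operatorname{Im}m(E+i\eta)$ is the density of $Y=X+\eta Z$, where $X\sim\nu_v$ and $Z$ is an independent standard Cauchy variable. We have $|f'|\le\gamma^{-4}$ and $\mathbb P(|Y-X|>\gamma)\le\gamma$.

Divide $[-3,3)$ into cells of length $\gamma^5$. Use Theorem 5 to estimate $f$ within $\gamma$ at each left endpoint, and replace negative estimates by zero. After multiplication by $\gamma^5$, these estimates are within $12\gamma$ in $\ell_1$ of the cell probabilities of $Y$.

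Let $Y'$ be $Y$ rounded down to the grid if $|Y-X|\le\gamma$, and $X$ rounded down otherwise. Then $|Y'-X|\le2\gamma$, and the estimated masses are within $14\gamma$ in $\ell_1$ of the law of $Y'$. Normalising them gives a measure within $O(\gamma)$ of $\nu_v$ in $W_1$. We take $\gamma$ to be a sufficiently small constant multiple of $\varepsilon$, up to rounding.

For $\nu_G$, average these estimates over $j$ independent uniform vertices. On the line, $W_1$ is the $L^1$ distance between distribution functions. A pointwise variance bound on $[-2,2]$ shows that the average of the exact measures has expected error at most $2/\sqrt j$. Thus $j=O(\varepsilon^{-2})$ suffices.

In all, we call Theorem 5 polynomially many times, with $1/\alpha$, $1/\eta$ and $1/\delta$ polynomial in $1/\varepsilon$. ∎

*Remark.* Consider a block model whose edge probabilities are at most $d/n$, for a constant $d\ge2$. Its expected number of cycles of length at most $g$ is $O(d^g)$. The second statement therefore applies with high probability at accuracy $\varepsilon=C_d/\log n$, for a large enough constant $C_d$. Its cost is then $2^{O((\log\log n)^2)}$, while the bounds of [1] and [4] are $n^{\Omega(1)}$.

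The monomer–dimer model gives a matching with $j$ edges probability $\lambda^j/Z(G)$.

**Corollary 8 (Inference on Arbitrary Graphs).** *Let $G$ have maximum degree at most $\Delta$, and let $\lambda\ge1$ and $0<\varepsilon<1/2$. The probability that a given edge is in the matching can be estimated within $\varepsilon$, with probability at least $2/3$, using $2^{O(\log^2(\lambda\Delta/\varepsilon))}$ adjacency-list queries.*

*Proof.* The probability $\pi_G(v)=Z(G-v)/Z(G)$ that $v$ is unmatched satisfies
$$\pi_G(v)=\frac1{1+\lambda\sum_{u\sim v}\pi_{G-v}(u)}.$$
Use Godsil's tree of self-avoiding paths from $v$ [22], with all weights equal to $1/\Delta$. A tree query picks a uniform index in $\{1,\dots,\Delta\}$ and extends the path by that neighbour if it exists and is unvisited.

For $\eta=(\lambda\Delta)^{-1/2}$, comparison with (1) gives
$$\pi_G(v)=\eta\operatorname{Im}m(i\eta).\tag{8}$$
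The edge $uv$ has probability $\lambda\,\pi_G(v)\,\pi_{G-v}(u)$. Estimate both factors within $\varepsilon/(2\lambda)$ by Theorem 5, and clip the estimates to $[0,1]$. ∎

## 5 Lower Bounds

We construct a decision problem on a tree of depth $2k$ that needs a power of $k$ queries but weakens the spectral signal by only a constant factor. We then compose it logarithmically many times.

### 5.1 Description of the Instances

Consider a complete binary tree of even depth, with a bit $\omega_l$ at each leaf $l$. For $\beta\in\{0,1\}$, a *$\beta$-certificate* is a non-negative function $F$ on the vertices such that:

- $F(o)=1$;
- at internal vertices of depth congruent to $\beta$ modulo two, $F(v)$ is the mean of its two children;
- at the other internal vertices, both children have value $F(v)$;
- $F(l)=0$ whenever $\omega_l\ne\beta$.

No input has certificates of both kinds. Otherwise we could descend from the root while keeping both functions positive, and reach a leaf whose bit equals both 0 and 1.

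Let $B$ be a large integer and $k=B^2$. On the tree of depth $2k$, define a partial function $f$ by $f(\omega)=\beta$ if $\omega$ has a $\beta$-certificate bounded by 10. Write $\mathsf R$ for randomised query complexity with error $1/3$.

**Lemma 9 (Hardness of One Layer).** *For all sufficiently large $B$, $\mathsf R(f)\ge\sqrt{B/6}$.*

*Proof.* We define an input distribution $\mathcal D_\beta$. At each internal vertex of depth parity $\beta$, label the two downward edges $+1$ and $-1$ in an independent uniform order. Let $Y_l$ be the sum of the $k$ labels above leaf $l$. Given the labels, set $\omega_l=1$ independently with probability
$$\min\{1,\max\{0,(Y_l+B)/(2B)\}\}.\tag{9}$$

Call a leaf *good* if $Y_l\ge B$ when $\beta=1$, or if $Y_l\le-B$ when $\beta=0$. Every good leaf has bit $\beta$. For any fixed labelling, the labels above a uniform leaf are independent uniform signs. By the central limit theorem, at least a tenth of the leaves are good.

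Let $F(v)$ be the fraction of good leaves below $v$, divided by the overall fraction. It depends only on the partial sum at $v$ and the number of labels remaining. It is therefore a $\beta$-certificate bounded by 10. So $f=\beta$ on the support of $\mathcal D_\beta$.

Define a third distribution $\mathcal D_*$ by placing independent uniform signs on all vertices of depths $2,4,\dots,2k$, and applying (9) to their sums along paths. We can describe $\mathcal D_\beta$ in the same way, by giving each such vertex the label on the two edges above it. In both descriptions, the quadruples of grandchildren of distinct even-depth vertices have independent signs, and each single sign is uniform.

Fix a deterministic algorithm that queries at most $q$ distinct leaves. We couple its runs under $\mathcal D_\beta$ and $\mathcal D_*$ until their first disagreement. When a queried path first passes through an internal vertex of even depth, sample its two quadruples with the correct laws, coupled to agree at the grandchild on that path.

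Each query leaves the previously explored subtree once. It therefore adds at most one explored vertex at which the signs can disagree. Hence the two sums at any queried leaf differ by at most $2q$. By (9), the two answers can be coupled to differ with conditional probability at most $q/B$.

The transcript under $\mathcal D_\beta$ is thus within total variation $q^2/B$ of the transcript under $\mathcal D_*$. Distinguishing $\mathcal D_0$ from $\mathcal D_1$ with error $1/3$ requires $2q^2/B\ge1/3$. ∎

### 5.2 Optimality of the Rates

**Theorem 10 (Quasi-Polynomial Lower Bound).** *The following hold for unweighted trees of maximum degree three and success probability $2/3$, even if a query returns the full adjacency list of any named vertex.*

1. *For small $\varepsilon$, estimating $\mu_o$ at a given vertex $o$ within $\varepsilon$ in $W_1$ requires $2^{\Omega(\log^2(1/\varepsilon))}$ queries.*
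2. *For large $\lambda$, estimating the monomer–dimer probability of a given edge within $1/4$ requires $2^{\Omega(\log^2\lambda)}$ queries.*

*Proof.* Let $h$ be large, $B=2^h$ and $k=B^2$. Put $f_1=f$, and obtain $f_{j+1}$ by replacing each input bit of $f_j$ with a copy of $f$. Lemma 9 and Fact D give, for an absolute constant $c>0$,
$$\mathsf R(f_h)\ge(cB^{1/4})^{h-1}=2^{\Omega(h^2)}.\tag{10}$$

The inputs of $f_h$ lie at the leaves of a binary tree of depth $2kh$. If $f_h(\omega)=\beta$, then $\omega$ has a $\beta$-certificate $F$ bounded by $10^h$. Indeed, a certificate for $f_j$ extends below each leaf $l$ with $F(l)>0$ by $F(l)$ times a $\beta$-certificate of that block, and by zero below the other leaves.

Add two vertices $l',l''$ for each leaf $l$. If $\omega_l=0$, join both to $l$. If $\omega_l=1$, add the path $l,l',l''$. The resulting tree has a fixed vertex set and maximum degree three, and each adjacency list depends on at most one bit. Let $M$ be its unnormalised adjacency matrix, and put
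$$\Lambda=(kh+2)\,100^h=2^{\Theta(h)}.$$

If $\beta=1$, set $\phi(v)=(-1/2)^jF(v)$ at depth $2j$ of the binary tree. Set $\phi(l'')=-\phi(l)$, and $\phi=0$ elsewhere. At an odd-depth vertex of the binary tree, the values of the two children cancel that of the parent. The equations at the added vertices hold because $F(l)=0$ when $\omega_l=0$. Thus
$$M\phi=0,\qquad\phi(o)=1,\qquad\|\phi\|^2\le\Lambda.\tag{11}$$

If $\beta=0$, set $\phi(v)=\frac12(-1/2)^jF(v)$ at depth $2j+1$ of the binary tree. Set $\phi(l')=(-1/2)^{kh}F(l)$, and $\phi=0$ elsewhere. The children of a vertex $v$ at depth $2j\le 2kh$ contribute $(-1/2)^jF(v)$, and its parent, if any, contributes the negative of this. The equations at the added vertices hold because $F(l)=0$ when $\omega_l=1$. Thus
$$M\phi=e_o,\qquad\|\phi\|^2\le\Lambda.\tag{12}$$
In both cases, each of at most $kh+2$ layers contributes at most $100^h$ to $\|\phi\|^2$.

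For the first statement, put $\tilde\phi(v)=\sqrt{\deg v}\,\phi(v)$, so that $\|\tilde\phi\|^2\le3\Lambda$. In case (11), $A\tilde\phi=0$ and $\tilde\phi(o)=\sqrt2$, which gives $\mu_o(\{0\})\ge2/(3\Lambda)$. In case (12), $e_o=\sqrt2A\tilde\phi$, which gives $\mu_o([-a,a])\le6\Lambda a^2$ for every $a>0$.

Take $a=1/(6\Lambda)$. The integral of the 1-Lipschitz function $(a-|t|)_+$ is at least $1/(9\Lambda^2)$ in the first case and at most $1/(36\Lambda^2)$ in the second. An estimate with error $\varepsilon\le1/(25\Lambda^2)$ therefore determines $f_h(\omega)$. The largest admissible $h$ is $\Theta(\log(1/\varepsilon))$, and (10) applies.

For the second statement, let $\mu$ be the spectral measure of $M$ at $o$. By (8), the probability that $o$ is unmatched is
$$\pi=\int\frac{d\mu(t)}{1+\lambda t^2}.$$
This is at least $1/\Lambda$ in case (11) and at most $\Lambda/\lambda$ in case (12).

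Join the roots of two identical copies of the tree. The new edge has probability $\lambda\pi^2/(1+\lambda\pi^2)$. If $\lambda\ge4\Lambda^2$, this is at least $4/5$ in the first case and at most $1/5$ in the second. The largest admissible $h$ is $\Theta(\log\lambda)$, and (10) applies again. ∎

## 6 Conclusion

On graphs with few short cycles, adaptive random walks reduce the cost of spectral density estimation from $2^{O(1/\varepsilon)}$ to $2^{O(\log^2(1/\varepsilon))}$. For the local density this is optimal up to the constant in the exponent. Likewise, estimating a monomer–dimer edge marginal within $1/4$ has query complexity $2^{\Theta(\log^2\lambda)}$ for every fixed maximum degree $\Delta\ge3$. We have not optimised the constants or tested the algorithm numerically. Whether averaging over vertices permits polynomial cost for the global density remains open.

## Appendix: Extended Mathematical Results

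We state here the published results used in the proofs.

**Fact A (Hoeffding's inequality).** If $X_1,\dots,X_N$ are independent, identically distributed complex random variables with $|X_j|\le a$, then
$$\mathbb P\Big(\Big|\frac1N\sum_jX_j-\mathbb EX_1\Big|>t\Big)\le4\exp\Big(-\frac{Nt^2}{4a^2}\Big).$$
This is the usual inequality applied to the real and imaginary parts.

**Fact B (Rank inequality [23, Theorem A.43]).** If two Hermitian $n\times n$ matrices differ by a matrix of rank $r$, then their eigenvalue distribution functions differ by at most $r/n$. If both spectra lie in $[-1,1]$, their $W_1$ distance is therefore at most $2r/n$.

**Fact C (Moment matching [24, Proposition 1]).** There is an absolute constant $C_0$ such that two probability measures on $[-2,2]$ with the same first $g$ moments have $W_1$ distance at most $C_0/g$.

**Fact D (Composition [25]).** There is an absolute constant $c>0$ such that, for all partial Boolean functions $F$ and $f$,
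$$\mathsf R(F\circ f)\ge c\,\mathsf R(F)\sqrt{\mathsf R(f)}.$$
Here $F\circ f$ applies $f$ to disjoint blocks and $F$ to the results, on inputs where all these values are defined. The cited theorem uses error $4/9$ for $F$, which is equivalent up to a constant factor by majority voting.
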